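\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Operator identification near zero dipole moment:\\
a short proof of the inversion formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the map that sends a real Hamiltonian and a real dipole moment
to the final propagator of a finite-level system driven by one given
field. Laurent, Rabitz, Salomon and Turinici inverted its differential at
zero dipole moment. We shorten their proof to the derivative of one scalar
function and a count of dimensions. The theorem holds under their condition
on the field and a condition on the energy gaps that is implicit in their
formula. Both conditions are shown to be necessary, and a factor $2$ in the
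formula is corrected. Under these conditions, the nonlinear problem is
locally uniquely solvable among dipole moments with zero diagonal in the
eigenbasis of the reference Hamiltonian.
\end{abstract}

\section{Introduction}

A laser field can serve to steer a quantum system, and also to determine
the operators that govern it. For the second task, results are available
on well-posedness~\cite{LMRT}, on the design of discriminating
fields~\cite{MS,LTRR} and on identification under noisy controls~\cite{FT}.

Laurent, Rabitz, Salomon and Turinici~\cite{LRST} asked whether the free
Hamiltonian and the dipole moment can be chosen so that one prescribed
field produces a prescribed propagator. Their main result
\cite[Theorem~2]{LRST} solves the linearized problem explicitly at zero
dipole moment. The numerical side was pursued in~\cite{NSS}. We know of no
proof of this theorem besides the original one.

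That proof solves the linearized problem for an arbitrary right-hand side.
It states an operator Duhamel identity, transfers the problem to Hermitian
matrices, expands the off-diagonal and diagonal entries separately, and
checks Hermitian symmetry. Here we only show that a perturbation can be
read off from its effect. This takes one scalar derivative, the same for
all entries. Existence then follows because there are as many unknowns as
equations, so that no candidate solution has to be checked. The equality of
dimensions is noted in~\cite[Section~II]{LRST} as a motivation for the
model, but is not used in the proof there.

The saving is modest, since the original argument is already brief, and we
claim no new technique. Our scalar derivative is Dirac's variation of
constants~\cite{Dirac}, that is, one entry of Duhamel's identity. The
relation~\eqref{eq:key} that it yields, and the centering of time at $T/2$,
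come from~\cite{LRST}. This relation is the inversion formula read
backwards, so any proof of the formula also establishes it.

Read literally, the statement in~\cite{LRST} is false: its formula divides
by a sine that its hypotheses allow to vanish, and surjectivity then fails.
We prove the theorem in every case where that formula is defined, with
corrected constants, and we show that the differential is onto in no other
case.

Section~\ref{sec:setting} describes the model. Section~\ref{sec:local}
contains the theorem, its proof and its nonlinear consequence. Two examples
in Section~\ref{sec:examples} show the role of the assumptions.

We close with some notation. Among $N\times N$ matrices, $\mathcal U$ is the
set of unitary ones, $\mathcal S$ of Hermitian ones, $\mathcal S_\R$ of real
symmetric ones, and $\mathcal S_\R^0$ of real symmetric ones with zero
diagonal. A star denotes the conjugate transpose. All dimensions are taken
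over $\R$.

\section{Setting of the problem}\label{sec:setting}

The data are a time $T>0$, a field $\varepsilon\in L^2(0,T;\R)$ and a matrix
$U_{init}\in\mathcal U$. For $H_0,\mu\in\mathcal S_\R$, let
$U:[0,T]\to\mathcal U$ be the absolutely continuous solution of
\begin{equation}\label{eq:schrod}
i\dot U=(H_0+\varepsilon(t)\mu)U,\qquad U(0)=U_{init},
\end{equation}
and put $\varphi(H_0,\mu)=U(T)$. The identification problem is the equation
$\varphi(H_0,\mu)=U_{target}$.

The dependence of $U$ on $(H_0,\mu)$ is smooth. Indeed, the $n$th term of
the Picard series of~\eqref{eq:schrod} is a polynomial in their entries.
Even for complex entries, its operator norm is at most
$(T\|H_0\|+\|\varepsilon\|_{L^1}\|\mu\|)^n/n!$, so the sum is holomorphic.

\section{Local controllability result}\label{sec:local}

Fix $H_0\in\mathcal S_\R$, and let $U_0(t)=e^{-itH_0}U_{init}$ be the
trajectory for $\mu=0$. The tangent space to $\mathcal U$ at $U_0(T)$ is
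\[
\mathcal A=\{V'\in\C^{N\times N}:\ iU_0(T)^*V'\in\mathcal S\},
\]
and has dimension $N^2$. Differentiating~\eqref{eq:schrod} shows that
$d\varphi(H_0,0):\mathcal S_\R\times\mathcal S_\R\to\mathcal A$ sends
$(\delta H_0,\delta\mu)$ to $\delta U(T)$, where $\delta U(0)=0$ and
\begin{equation}\label{eq:lin}
i\,\delta\dot U=H_0\,\delta U+(\delta H_0+\varepsilon(t)\delta\mu)U_0 .
\end{equation}
As in~\cite{LRST}, the passage to the nonlinear problem rests on the
inverse function theorem~\cite[Theorem~4.5]{Lee}. It is needed only for
Corollary~\ref{cor:local}.

\begin{theorem}\label{th:ift}
A smooth map between manifolds whose differential at a point is bijective
restricts to a diffeomorphism between neighborhoods of that point and of its
image.
\end{theorem}

Choose a real orthonormal basis $(e_a)$ with $H_0e_a=\lambda_ae_a$. The
vectors $f_a=U_0(T/2)^*e_a$ also form an orthonormal basis, and
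\begin{equation}\label{eq:stat}
U_0(t)f_a=e^{-i\lambda_a(t-T/2)}e_a .
\end{equation}
We describe $\delta H_0,\delta\mu\in\mathcal S_\R$ and $V'\in\mathcal A$ by
the coefficients
\begin{gather*}
h_{ab}=e_a^*\,\delta H_0\,e_b\in\R,\qquad m_{ab}=e_a^*\,\delta\mu\,e_b\in\R,\\
v_{ab}=if_a^*U_0(T)^*V'f_b=ie^{i\lambda_aT/2}e_a^*V'f_b .
\end{gather*}
The pairs with $m_{aa}=0$ for every $a$ form a subspace
$\mathcal E\subset\mathcal S_\R\times\mathcal S_\R$ of dimension
$\frac{N(N+1)}2+\frac{N(N-1)}2=N^2$. Finally, with
$\omega_{ab}=\lambda_a-\lambda_b$, set
\begin{align*}
c_{ab}&=\int_0^Te^{i\omega_{ab}(t-T/2)}dt
       =\frac{2\sin(\omega_{ab}T/2)}{\omega_{ab}},\\
\hat\varepsilon_{ab}&=\int_0^T\varepsilon(t)e^{i\omega_{ab}(t-T/2)}dt,
\end{align*}
where the quotient is read as $T$ when $\omega_{ab}=0$.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:cond}
c_{ab}\neq0\quad\text{and}\quad\Im\hat\varepsilon_{ab}\neq0
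\qquad\text{for all }a\neq b .
\end{equation}
Then $d\varphi(H_0,0)$ maps $\mathcal E$ bijectively onto $\mathcal A$. The
preimage in $\mathcal E$ of $V'$ is given by $m_{aa}=0$ and
\begin{equation}\label{eq:inverse}
\begin{aligned}
m_{ab}&=\frac{\Im v_{ab}}{\Im\hat\varepsilon_{ab}}&&(a\neq b),\\
h_{ab}&=\frac{\Re v_{ab}-m_{ab}\Re\hat\varepsilon_{ab}}{c_{ab}}
&&(\text{all }a,b).
\end{aligned}
\end{equation}
If~\eqref{eq:cond} fails, then $d\varphi(H_0,0)$ is not onto, even on
$\mathcal S_\R\times\mathcal S_\R$.
\end{theorem}

\begin{proof}
Take $\delta H_0,\delta\mu\in\mathcal S_\R$ and put $V'=\delta U(T)$. The
function $z(t)=ie^{i\lambda_a(t-T/2)}e_a^*\,\delta U(t)f_b$ goes from
$z(0)=0$ to $z(T)=v_{ab}$. By~\eqref{eq:lin}, \eqref{eq:stat} and
$e_a^*H_0=\lambda_ae_a^*$, its derivative is
$(h_{ab}+\varepsilon(t)m_{ab})e^{i\omega_{ab}(t-T/2)}$. Hence, for all $a,b$,
\begin{equation}\label{eq:key}
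v_{ab}=c_{ab}h_{ab}+\hat\varepsilon_{ab}m_{ab}.
\end{equation}
Under~\eqref{eq:cond}, the imaginary and real parts of~\eqref{eq:key} show
that~\eqref{eq:inverse} recovers each pair in $\mathcal E$ from its image.
So $d\varphi(H_0,0)$ is injective on $\mathcal E$, and it is onto because
$\dim\mathcal E=\dim\mathcal A$.

If~\eqref{eq:cond} fails for some $a\neq b$, then~\eqref{eq:key} confines
$v_{ab}$ to a real line in $\C$. On $\mathcal A$, however, $v_{ab}$ is an
off-diagonal entry of an arbitrary Hermitian matrix and takes every complex
value.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} relates to \cite[Theorem~2]{LRST} as follows.
\begin{itemize}
\item The hypotheses there are $\lambda_a\neq\lambda_b$ and
$\Im\hat\varepsilon_{ab}\neq0$ for $a\neq b$. The second implies the first.
Given these, $c_{ab}\ne0$ says exactly that the denominator
$\sin(\omega_{ab}T/2)$ of their formula is not zero.
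\item Their values of $h_{ab}$ and $h_{aa}$ are twice those
in~\eqref{eq:inverse}, because their proof evaluates the integral $c_{ab}$
to half its value.
\item They normalize $U_0(T/2)=Id$, which is the case $f_a=e_a$. Their
matrix $V_0$ has rows $e_a^*$, and $(v_{ab})$ is then
$iV_0U_0(T)^*V'V_0^*$, as in their proof. With $\Lambda$ the matrix of
eigenvalues of $H_0$, the exponent in their expression for $U_0(t)$ needs a
minus sign. Condition~\eqref{eq:cond} is unaffected by this sign.
\end{itemize}
\end{remark}

We now return to the nonlinear problem. The space $\mathcal E$ imposes a
zero diagonal on the dipole moment in the basis $(e_a)$, as does the inverse
constructed in~\cite{LRST}. Their model imposes it in the canonical basis.
The two constraints agree when $H_0$ is diagonal with distinct eigenvalues.
The general case is governed by the matrix $Q$ with entries
$Q_{ka}=(e_a)_k^2$.

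\begin{corollary}\label{cor:local}
Assume~\eqref{eq:cond}. Then $\varphi$ maps a neighborhood of $(H_0,0)$ in
$\mathcal E$ diffeomorphically onto a neighborhood of $U_0(T)$ in
$\mathcal U$. The same holds with $\mathcal S_\R\times\mathcal S_\R^0$ in
place of $\mathcal E$ if and only if $Q$ is invertible.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{th:ift} and~\ref{th:main}.
By~\eqref{eq:key}, the kernel of $d\varphi(H_0,0)$ in
$\mathcal S_\R\times\mathcal S_\R$ consists of the pairs
\[
\delta\mu=\sum_ad_ae_ae_a^*,\qquad
\delta H_0=-\frac{\delta\mu}T\int_0^T\varepsilon(t)\,dt,
\]
with $d\in\R^N$. The diagonal of this $\delta\mu$ is $Qd$. Thus the
differential is injective on $\mathcal S_\R\times\mathcal S_\R^0$ exactly
when $Q$ is invertible. This space also has dimension $N^2$, so injectivity
is equivalent to bijectivity, and hence to the local diffeomorphism
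property.
\end{proof}

The obstruction in this proof is a nonzero matrix with zero diagonal that
commutes with $H_0$. Such matrices were studied, for graphs,
in~\cite[Section~4]{CGGZ} through the average mixing matrix, which equals
$QQ^*$ when the spectrum is simple.

\section{Two-level examples}\label{sec:examples}

In both examples, $N=2$, $T=2\pi$, $\varepsilon(t)=\sin t$ and
$U_{init}=e^{i\pi H_0}$, so that $f_a=e_a$.

\subsection{A resonant gap}

For $H_0=\mathrm{diag}(1,0)$ we have $\omega_{12}=1$ and
\[
\Im\hat\varepsilon_{12}=\int_0^{2\pi}\sin t\,\sin(t-\pi)\,dt=-\pi .
\]
The hypotheses printed in~\cite{LRST} therefore hold. But $c_{12}=0$, so
$d\varphi(H_0,0)$ is not onto.

\subsection{A zero diagonal in the canonical basis}

Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$Z=\mathrm{diag}(1,-1)$ and $H_0=X/4$. The eigenvectors are
$e_{1,2}=(1,\pm1)^*/\sqrt2$. Here $c_{12}=4$ and
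$\Im\hat\varepsilon_{12}=-8/3$, so~\eqref{eq:cond} holds, but $Q$ is
singular. A singular Jacobian at a Hamiltonian with the same eigenvectors is
reported in~\cite[Appendix~A]{NSS}. We show that local existence itself
fails on $\mathcal S_\R\times\mathcal S_\R^0$.

Parametrize this space by four real numbers, and put
\[
g(p,q,r,m)=e_1^*\,\varphi(p\,Id+qX+rZ,\;mX)\,e_2 .
\]
When $r=0$ the propagator commutes with $X$, so $g=0$. Therefore $g=rG$ with
$G$ continuous. The value $G_0$ of $G$ at the point $(0,\frac14,0,0)$ is the
derivative $\partial_rg$ there. It has modulus $4$, by~\eqref{eq:key} and
$e_1^*Ze_2=1$. Near this point $\Re(G/G_0)>0$, so $g/G_0$ is never a nonzero
imaginary number.

On the other hand, $U_0(T)$ is diagonal in the basis $(e_1,e_2)$. Each of
its neighborhoods in $\mathcal U$ thus contains matrices $U$ with any
prescribed, sufficiently small, complex value of $e_1^*Ue_2$. Some targets
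arbitrarily close to $U_0(T)$ are consequently missed by a fixed
neighborhood of $(H_0,0)$ in $\mathcal S_\R\times\mathcal S_\R^0$.

\end{document}
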